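# UNBIASED ESTIMATES OF A PROBABILITY DENSITY FUNCTION WHICH ARE THEMSELVES DENSITIES

Claude

*Autonomous unpublished manuscript*

*Abstract.* Rychlik's unbiased density estimate, based on a sample of random size, takes negative values. We construct a sequential estimate which is itself a probability density and is unbiased almost everywhere for all densities obeying a prescribed one-sided local inequality. This covers all densities on $\mathbb R^d$ with convex upper level sets, and any given family of positive densities with equicontinuous logarithms. We characterize the uniformly integrable families that admit an estimate of this kind. On a Hölder ball of order $\beta$ of densities on $[0,1]^d$ bounded away from zero, such an estimate can attain the minimax rate, and its sample size can have a finite $q$th moment if and only if $q<\beta/(2\beta+d)$.

*Mathematics Subject Classification*: Primary 62G07; Secondary 62L12.

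*Key words and phrases*: unbiased estimate, proper density estimate, sequential estimate, Bernoulli factory, unimodal density.

**1. Introduction and notation.** In the usual nonparametric models, a sample of fixed size yields no unbiased estimate of the density (Rosenblatt [12], Bickel and Lehmann [1], Seheult and Quesenberry [14]). Rychlik [13] overcame this by drawing the sample size at random. His estimate of a density $f$ on the line has a mean sample size as close to one as desired. It is unbiased at every point $x$ at which

$$\sum_{n>m}\Big(1-\frac{a_n}{a_{n-1}}\Big)\omega(a_{n-1})<\infty\quad\text{for some }m. \tag{1}$$

Here $a_n$ are the bandwidths and $\omega(h)=\sup_{0\le t\le h}|\frac12[f(x+t)+f(x-t)]-f(x)|$. Randomization of this type has since become standard in simulation (McLeish [9], Rhee and Glynn [11]). The estimate integrates to one but takes negative values, and Rychlik points out that Gajek's projection [3] onto the set of densities brings the bias back.

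We show that an estimate can be unbiased and be a density at the same time, provided (1) is replaced by a one-sided inequality, (3) below. We also prove that some restriction on the family of densities is unavoidable, and we find the price in observations for Hölder densities bounded away from zero. To our knowledge these questions have not been settled before.

Unbiased estimates with a restricted range have been studied for scalar functions of a coin's bias or of a mean by Keane and O'Brien [6], Nacu and Peres [10], Jacob and Thiery [5], and Koskela et al. [7]. Besides Rychlik's randomization we borrow two ideas. One is the successive subtraction of estimable lower bounds, due to Keane and O'Brien. The other is the random walk rule for finding an "extra head" in a coin sequence, due to Liggett [8] and Holroyd and Peres [4, Proposition 6], which we apply with real weights.

Let $X_1,X_2,\dots$ be independent with a density $f$ on $\mathbb R^d$, and let $U$ be an independent source of randomization. An *estimate* consists of a stopping time $N\ge1$ for $\sigma(U,X_1,\dots,X_n)$, $n\ge1$, and a random function $\hat f$. On $\{N=n\}$, the value $\hat f(x)$ is a Borel function of $(U,X_1,\dots,X_n,x)$. The estimate is *nonnegative* if these Borel functions are nonnegative. It is *unbiased on* a family $\mathcal F$ if, for each $f\in\mathcal F$, we have $N<\infty$ almost surely and $E_f\hat f(x)=f(x)$ for almost every $x$. It is *proper* if it is nonnegative and $\int\hat f=1$ almost surely under each density considered. By a *statistic* we mean a bounded Borel function of $x$ and of a fixed number of observations.

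We fix two sequences:

$$\begin{aligned}&1\ge a_1>a_2>\dots,\quad a_j\to0,\\ &\text{continuous functions }\gamma_j:\mathbb R^d\to(0,1],\quad \gamma_j(x)\to1\text{ for every }x.\end{aligned} \tag{2}$$

The convergence may be arbitrarily slow. Put $K(t)=\prod_{i=1}^d(1-|t_i-1|)_+$. This is a density, bounded by one and positive exactly on $(0,2)^d$. For $s\in\{-1,1\}^d$ let

$$K_{j,s}(t)=a_j^{-d}K(s_1t_1/a_j,\dots,s_dt_d/a_j),\qquad q_{j,s}(x)=E_fK_{j,s}(X_1-x).$$

Thus $q_{j,s}(x)$ is an average of $f$ over a small cube with a vertex at $x$. It is continuous in $x$, and it tends to $f(x)$ at every Lebesgue point of $f$. Our condition on $f$ at $x$ is

$$\gamma_j(x)\min_s q_{j,s}(x)\le f(x)\quad\text{for all }j\ge1. \tag{3}$$

It excludes narrow dips, but permits jumps and poles.

Under (3), the value $f(x)$ at a Lebesgue point is the supremum of the left-hand sides. We use this to write $f(x)$ as a series of expectations of nonnegative statistics, and then select one term at random. The result has the right mean but a random integral. Dividing by the integral causes a bias, which we cancel by choosing suitably among independent copies.

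These two steps are Propositions 1 and 2 of Section 2, and they give the main result, Proposition 3. Proposition 4 describes the admissible families, and Propositions 5 and 6 deal with accuracy and sample size. Section 3 contains the proofs.

**2. Results and discussion**

PROPOSITION 1. *For every $\varepsilon>0$ there is a nonnegative estimate $W$, continuous and compactly supported in $x$, whose sample size is independent of the observations and has mean at most $1+\varepsilon$, with the following property. For every density $f$ and every Lebesgue point $x$ of $f$, we have $E_fW(x)\ge f(x)$, with equality if (3) holds at $x$.*

Given a nonnegative estimate $W$, let $W_1,W_2,\dots$ be independent copies computed from successive blocks of observations. Write $M=\int W$ and $M_i=\int W_i$. With an independent $V$, uniform on $(0,1)$, define

$$\sigma=\min\Big\{n\ge1:\sum_{i=1}^n(1-M_i)\le V\Big\},\qquad \hat f=\frac{W_\sigma}{M_\sigma}. \tag{4}$$

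PROPOSITION 2. *If the sample size of $W$ is almost surely finite and $E_fM=1$, then $\sigma<\infty$ and $0<M_\sigma<\infty$ almost surely, and*

$$E_f\hat f(x)=E_f[W(x);M>0]\quad\text{for every }x.$$

Applying (4) to the estimate of Proposition 1, we obtain our main result.

PROPOSITION 3. *There is an estimate $\hat f$, depending only on the sequences (2), which under every density $f$ almost surely stops and returns a continuous, compactly supported probability density. If $f$ satisfies (3) almost everywhere, then $E_f\hat f(x)=f(x)$ at every Lebesgue point of $f$, and hence almost everywhere.*

We give two kinds of densities that satisfy (3).

First, let $f$ be *unimodal*, in the sense that all the sets $\{f>t\}$ are convex. This includes all log-concave densities. The convex set $\{f>f(x)\}$ does not contain $x$, so it lies in a closed half-space with $x$ on its boundary. It therefore misses one of the open orthants with vertex $x$, and $\min_sq_{j,s}(x)\le f(x)$. Hence a single proper estimate is unbiased for all unimodal densities on $\mathbb R^d$. Nothing need be known about their mode, support, size or smoothness.

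Second, let $\mathcal F$ be a family of positive densities whose logarithms are equicontinuous at each point. Then

$$w_j(R)=\sup\{|\log f(y)-\log f(x)|:f\in\mathcal F,\ |x|\le R,\ |y-x|\le2\sqrt d\,a_j\}$$

is finite and tends to zero for each $R$. Condition (3) holds throughout $\mathcal F$ with $\gamma_j(x)=\exp(-\int_{|x|}^{|x|+1}w_j(R)\,dR)$.

For a comparison with (1), note that on the line (3) holds as soon as $\omega(2a_j)\le(\gamma_j(x)^{-1}-1)f(x)$ for all $j$. No series has to converge. On the other hand, the bound is prescribed in advance and is required at every scale, so (1) does not imply (3). The next result shows that a restriction of this kind is necessary.

Consider two conditions on a family $\mathcal F$ of densities.

**(L)** If $f_j,f\in\mathcal F$ and $f_j\to f$ in distribution, then $\liminf_jf_j\ge f$ almost everywhere.

**(M)** There are statistics $v_1,v_2,\dots$ with values in $[0,1]$ such that, for every $f\in\mathcal F$ and almost every $x$, we have $\sup_mE_fv_m(x)\le f(x)$, and this supremum is positive if $f(x)>0$.

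They are the counterparts of the continuity condition and the polynomial bound in [6]. Condition (M) holds, for instance, if all $f\in\mathcal F$ have a common positive Borel minorant. We call $\mathcal F$ *uniformly integrable* if $\sup_{f\in\mathcal F}\int_{\{f>t\}}f\to0$ as $t\to\infty$. Every uniformly bounded family has this property.

PROPOSITION 4. *Every family satisfying (L) and (M) admits a proper unbiased estimate. For a uniformly integrable family, (L) and (M) are also necessary, even for the existence of a nonnegative unbiased estimate.*

For example, the location mixtures $f$ of the standard normal density $\varphi$ have a common Lipschitz constant, which gives (L). For $|x-y|\le1$ we have $\varphi(x-\mu)\ge c\varphi(y-\mu)^2$ with $c=c(d)>0$, so $f(x)\ge cf(y)^2$ by Jensen's inequality. Thus $f(x)\ge c'P_f(|X_1-x|\le1)^2$, which gives (M). These mixtures therefore admit a proper unbiased estimate.

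In contrast, (L) fails for the family consisting of $1$ and $1+\frac12\sin2\pi jx$, $j\ge1$, on $[0,1]$. All its members satisfy (1) in $(0,1)$. So no nonnegative estimate is unbiased for all the densities covered by [13].

Propositions 3 and 4 say nothing about efficiency, to which we now turn. Let $I=[0,1]^d$ and $\beta>0$. The norm $\|g\|_\beta$ of $C^\beta(I)$ is the largest of the suprema of the absolute values of the derivatives of order at most $m=\lceil\beta\rceil-1$ and of the $(\beta-m)$-Hölder constants of those of order $m$. Fix $0<c<1<L$ and put

$$\mathcal H=\{f\text{ a density on }I: f\ge c,\ \|f\|_\beta\le L\},\qquad r=\frac{\beta}{2\beta+d}.$$

PROPOSITION 5. *There is $C=C(\beta,d,c,L)$ with the following property. Whenever $n\ge1$ is an integer and $Cn^{-r}\le\delta\le1$, there is a proper estimate such that, for all $f\in\mathcal H$ and $x\in I$,*

$$E_f\hat f(x)=f(x),\qquad E_f|\hat f(x)-f(x)|\le Cn^{-r},\qquad E_f(\hat f(x)-f(x))^2\le Cn^{-2r}/\delta,$$

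$$P_f(N>n)\le\delta,\qquad P_f(N>tn)\le C\delta t^{-r}\quad\text{for }t\ge1.$$

The order $n^{-r}$ is the minimax order of the error for unrestricted estimates from $n$ observations (Stone [15]). With $\delta=Cn^{-r}$, a proper unbiased estimate attains it in absolute error, and needs more than $n$ observations only with probability $O(n^{-r})$. With $\delta$ fixed, it also attains it in root mean square error.

The exponent in the tail of $N$ cannot be improved, whatever the accuracy of the estimate.

PROPOSITION 6. *Let $\mathcal O$ be a nonempty set of strictly positive densities on $I$ which is open in $\{g\in C^\beta(I):\int g=1\}$. If a proper estimate is unbiased on $\mathcal O$, then $E_fN^r=\infty$ for all $f$ in a dense $G_\delta$ subset of $\mathcal O$.*

The family $\mathcal H$ contains a neighborhood of the uniform density. Hence, for $q>0$, *a proper estimate unbiased on $\mathcal H$ with $E_fN^q<\infty$ for all $f\in\mathcal H$ exists if and only if $q<\beta/(2\beta+d)$.* We do not determine the best logarithmic factor in the tail of $N$.

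In particular, an estimate unbiased on $\mathcal H$ cannot combine nonnegativity, unit integral and finite mean sample size. Any two of these are possible. Proposition 5 gives the first two. Proposition 1 gives the first and the third, because $\mathcal H$ satisfies (3) with suitable constants $\gamma_j$. Passing from $W$ to $W+(1-M)1_I$ gives the last two, which is the combination found in [13].

Finally, averaging preserves both properness and unbiasedness, and gives consistency in $L^1$.

COROLLARY 1. *Let $f$ satisfy (3) almost everywhere, and let $\hat f_1,\hat f_2,\dots$ be independent copies of the estimate of Proposition 3. Then $k^{-1}\sum_{i\le k}\hat f_i$ is proper and unbiased, and it converges to $f$ in $L^1$ with probability one.*

**3. Proofs.** Write $\|\cdot\|$ for the norm of $L^2(P_f)$. We begin with a quantitative form of the recursion of Keane and O'Brien. In it, $f$ and $x$ range over given sets, and all bounds are uniform over these sets.

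LEMMA 1. *Let $\lambda\ge4$ be an integer, $\epsilon_k=\lambda^{-k}$, and let $1\le\psi_1\le\psi_2\le\dots$ be bounded functions of $(f,x)$. Suppose that $T_k$ is a statistic of $m_k$ observations with $\|T_k-\psi_k\|\le\epsilon_k/2$. Then there are statistics $D_k\ge\epsilon_{k-1}/2$ of*

$$n_k=m_k+4\sum_{j<k}(2\lambda)^{2(k-j)}n_j \tag{5}$$

*observations such that*

$$\epsilon_k\le\psi_k-\sum_{j\le k}E_fD_j\le3\epsilon_k. \tag{6}$$

*If $\psi_k=\psi\le b$ for all $k$, where $b\ge3$, we can also have $D_k\le b\epsilon_{k-1}$. If the $T_k$ are continuous in $x$, so are the $D_k$.*

**Proof.** We proceed by induction, proving also that $\operatorname{Var}_fD_k\le\epsilon_k^2$. Put $R_k=\psi_k-\sum_{j<k}E_fD_j$. By the assumptions and the induction hypothesis, $\epsilon_{k-1}\le R_k\le c_k$. Here $c_k=\sup\psi_k$ in general, and $c_k=b\epsilon_{k-1}$ when all $\psi_k$ equal $\psi$.

For $j<k$, let $\bar D_{jk}$ be the mean of $4(2\lambda)^{2(k-j)}$ independent copies of $D_j$. Its standard deviation is at most $2^{-(k-j)}\epsilon_k/2$. Hence $\hat R_k=T_k-\sum_{j<k}\bar D_{jk}$ uses $n_k$ observations and satisfies $\|\hat R_k-R_k\|\le\epsilon_k$.

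Let $D_k$ be the point of $[\epsilon_{k-1}/2,c_k]$ nearest to $\hat R_k-2\epsilon_k$. This interval contains $R_k-2\epsilon_k$, because $\lambda\ge4$. Therefore

$$\|D_k-(R_k-2\epsilon_k)\|\le\epsilon_k,$$

which gives both (6) and the variance bound. The construction preserves continuity in $x$. ∎

Call a bounded function $u(f;x)$ *regular* if, for every $\epsilon>0$, some statistic $T$ satisfies $\|T(x)-u(f;x)\|\le\epsilon$ for all $f$ and $x$. The expectation of a statistic is regular, as one sees by averaging copies. Uniform limits of regular functions are regular, and so are Lipschitz functions of finitely many regular functions.

LEMMA 2. *Let $0\le u_1\le u_2\le\dots$ be regular, with limit $u\le\infty$. Let $v_m$ be statistics with values in $[0,1]$, and put $\pi=\sum_{m\ge1}2^{-m}E_fv_m$. For every $\varepsilon>0$ there is a nonnegative estimate $W$, whose sample size is independent of the observations and has mean at most $1+\varepsilon$, such that for all $f$ and $x$,*

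$$E_fW(x)=\begin{cases}\max\{u,\pi\}&\text{if }\pi>0,\\0&\text{if }\pi=0.\end{cases} \tag{7}$$

*If the $v_m$ are continuous and compactly supported in $x$, and the statistics approximating the $u_k$ are continuous in $x$, then $W$ is continuous and compactly supported.*

**Proof.** The function $\pi$ is regular. Hence so is

$$\psi_k=\max\Big\{1,\frac{u_k}{\pi+1/k}\Big\},$$

and $\psi_k$ is nondecreasing in $k$. Lemma 1 provides nonnegative statistics $D_k$ with $\sum_kE_fD_k=\lim_k\psi_k$.

Form the products $2^{-m}v_mD_k$, computing the two factors from disjoint blocks of observations. Enumerate them as $Z_1,Z_2,\dots$, with sample sizes $l_1,l_2,\dots\ge1$. Then $\sum_iE_fZ_i$ is the right-hand side of (7).

Choose $p_i>0$ with $\sum_ip_il_i\le\min\{\varepsilon,1\}$. With probability $p_i$, return $W=Z_i/p_i$. With the remaining probability, take one observation and return $W=0$. All terms are nonnegative, so $E_fW=\sum_iE_fZ_i$. The last assertion follows from the construction. ∎

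**Proof of Proposition 1.** Put

$$u_k=\max_{j\le k}\ \gamma_j(x)\min_sq_{j,s}(x).$$

This function is regular, and substituting sample means for the $q_{j,s}$ gives approximating statistics that are continuous in $x$. Index $2^d$ distinct observations as $X_{(s)}$, and for every $m$ take

$$v_m(x)=\gamma_1(x)\prod_sa_1^dK_{1,s}(X_{(s)}-x).$$

Each factor lies in $[0,1]$ and $a_1\le1$, so

$$\pi=\gamma_1\prod_sa_1^dq_{1,s}\le\gamma_1\min_sq_{1,s}=u_1.$$

Let $W$ be given by Lemma 2, and let $x$ be a Lebesgue point. Then $u\ge f(x)$, with equality under (3). If $f(x)>0$, then $q_{j,s}(x)>0$ for all $s$ and all large $j$. Since $\{K_{j,s}>0\}\subset\{K_{1,s}>0\}$, it follows that $\pi>0$, and (7) gives $E_fW(x)=u$. If $f(x)=0$, then (7) gives $0\le E_fW(x)\le u$. The assertion follows in both cases. ∎

**Proof of Proposition 2.** If $M=1$ almost surely, then $\sigma=1$ and the claim is immediate. Otherwise, $H_n=\sum_{i\le n}(1-M_i)$, with $H_0=0$, is a nondegenerate random walk with mean zero. Such a walk satisfies $\sup_nH_n=\infty$ almost surely (Feller [2, Section XII.2]). For $y\ge0$ put

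$$A_n(y)=P(H_1>V,\dots,H_{n-1}>V,\ H_{n-1}+1-y\le V),$$

so that $P(\sigma=n\mid W_n)=A_n(M_n)$. We claim that

$$\sum_{n\ge1}A_n(y)=y. \tag{8}$$

Clearly $A_1(y)=\min\{y,1\}$. For $n\ge2$, the reversed walk $G_k=H_{n-1}-H_{n-1-k}$, $0\le k\le n-1$, has the same law as $(H_k)_{k\le n-1}$. Substitute $t=G_{n-1}+1-V$. The event defining $A_n(y)$ becomes

$$1+\max_{0\le k\le n-2}G_k<t\le y.$$

The range $0<V<1$ becomes $G_{n-1}<t<G_{n-1}+1$. The lower bound in this range is redundant, since $G_{n-1}\le G_{n-2}+1$. Writing $H_k^*=\max_{0\le i\le k}H_i$, we find that $A_n(y)$ is the expected length of

$$(1+H^*_{n-2},\,1+H^*_{n-1})\cap(0,y].$$

For $n\ge2$ the intervals $(1+H^*_{n-2},1+H^*_{n-1})$ are disjoint and cover $(1,\infty)$ up to a countable set. So $\sum_{n\ge2}A_n(y)=(y-1)_+$, which proves (8).

For every nonnegative measurable functional $\Phi$ we now have

$$E[\Phi(W_\sigma);\sigma<\infty]=\sum_nE[\Phi(W)A_n(M)]=E[M\Phi(W)].$$

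Taking $\Phi=1\{0<M<\infty\}$ proves the first assertion. Taking $\Phi=1\{M>0\}W(x)/M$ proves the second. ∎

**Proof of Proposition 3.** Apply (4) to the estimate $W$ of Proposition 1. For every density $f$ we have $M<\infty$, and $E_fM\ge1$ by Tonelli's theorem. Thus $\sigma<\infty$ almost surely: by Proposition 2 if $E_fM=1$, and by the strong law of large numbers if $E_fM>1$. The definition of $\sigma$ forces $M_\sigma>0$. So $\hat f$ is a continuous, compactly supported density.

Suppose that (3) holds almost everywhere. Its left-hand side is continuous, so by local averaging (3) holds at every Lebesgue point. At these points $E_fW(x)=f(x)$, whence $E_fM=1$. Since $W$ is continuous, $M=0$ implies $W\equiv0$. Proposition 2 now gives $E_f\hat f(x)=f(x)$ at every Lebesgue point. ∎

**Proof of Proposition 4.** Assume (L) and (M). Convergence in distribution is metrized by

$$\rho(P,Q)=\sum_{i\ge1}2^{-i}\Big|\int\phi_i\,dP-\int\phi_i\,dQ\Big|$$

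for a suitable sequence of continuous functions $\phi_i:\mathbb R^d\to[0,1]$. We identify densities with their laws. The empirical law $P_n$ satisfies $\|\rho(P_n,f)\|\le n^{-1/2}$.

Choose a $\rho$-dense sequence $g_i$ in $\mathcal F$. For $i,l\ge1$, let $e_{il}$ be the essential infimum of the family $\{g\in\mathcal F:\rho(g,g_i)<2/l\}$. We realize it as the pointwise infimum of countably many members of this family. Put

$$\chi_{il}(f)=\min\{1,(2-l\rho(f,g_i))_+\},\qquad u_k(f;x)=\max_{i,l\le k}\chi_{il}(f)\min\{k,e_{il}(x)\}.$$

The $u_k$ are nondecreasing in $k$. Each is regular, being Lipschitz in $f$ with respect to $\rho$, uniformly in $x$.

Fix $f\in\mathcal F$. If $\chi_{il}(f)>0$, then $e_{il}\le f$ almost everywhere. Hence $u=\lim_k u_k\le f$ almost everywhere.

For the reverse inequality, choose $i(l)$ with $\rho(f,g_{i(l)})<1/l$. Then $u\ge e_{i(l),l}$ for every $l$. There is a finite set $\mathcal G_l\subset\mathcal F$, lying within distance $3/l$ of $f$, such that

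$$P_f\Big(\min_{g\in\mathcal G_l}g(X_1)>e_{i(l),l}(X_1)+1/l\Big)\le2^{-l}.$$

Listing $\mathcal G_1,\mathcal G_2,\dots$ in turn gives a sequence that converges to $f$ in distribution. By (L) and the Borel–Cantelli lemma, $\liminf_le_{i(l),l}\ge f$ almost everywhere on $\{f>0\}$. Thus $u=f$ almost everywhere.

Apply Lemma 2 with the statistics $v_m$ of (M). Almost everywhere we have $\pi\le f$, with $\pi>0$ where $f>0$. So (7) gives $E_fW=f$ almost everywhere, and $E_fM=1$. Since $\int E_f[W(x);M=0]\,dx=0$, Proposition 2 turns $W$ into a proper unbiased estimate.

Conversely, let $\hat f$ be nonnegative and unbiased on a uniformly integrable family $\mathcal F$. For $m\geq 1$ and $b>0$, let $h_{m,b}$ be the statistic of $m$ observations obtained by integrating $U$ out of $\min\{b,\hat f(x)\}1\{N\le m\}$. The expectation of $v_m=h_{m,1}$ increases to $E_f\min\{1,\hat f(x)\}$, which proves (M).

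Let $f_j\to f$ in distribution within $\mathcal F$. For a Borel set $B\subset\mathbb R^{dm}$ with Lebesgue measure $|B|$, for $g\in\mathcal F$ and for $t>0$,

$$P_g((X_1,\dots,X_m)\in B)\le m\int_{\{g>t\}}g+t^m|B|.$$

So these probabilities are uniformly small when $|B|$ is small. By the theorems of Lusin and Tietze, for fixed $x$ the function $h_{m,m}$ agrees, off a set of arbitrarily small measure, with a continuous function with values in $[0,m]$. It follows that $E_{f_j}h_{m,m}(x)\to E_fh_{m,m}(x)$.

For almost every $x$ we have $f_j(x)\ge E_{f_j}h_{m,m}(x)$ for all $j$ and $m$. Letting first $j\to\infty$ and then $m\to\infty$ gives (L). ∎

**Proof of Proposition 5.** The constants below depend only on $\beta,d,c,L$, and all bounds are uniform in $f\in\mathcal H$ and $x\in I$.

We start from a standard biased estimate. Divide $I$ into equal cubes of side $h=1/\lceil n^{1/(2\beta+d)}\rceil$. Let $\Pi$ be the kernel of the orthogonal projection onto the piecewise polynomials of degree less than $\beta$, and put $S_n(x)=n^{-1}\sum_{i\le n}\Pi(x,X_i)$. The bias is $O(h^\beta)$ by Taylor's formula, and the variance is $O(1/(nh^d))$. Thus $\|S_n(x)-f(x)\|\le Cn^{-r}$. Also $\int S_n=1$.

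The statistic $B=S_n^+/\int S_n^+$ is a density. Since $1\le\int S_n^+\le1+\int|S_n-f|$, we have $|B-f|\le|S_n-f|+L\int|S_n-f|$. Consequently,

$$\|B(x)-f(x)\|\le An^{-r} \tag{9}$$

for a constant $A$. Put $\eta=2An^{-r}/c$, and assume that $\eta\le\delta\le1$. The function

$$g=\frac{f-(1-\eta)E_fB}{\eta}=f+\frac{1-\eta}{\eta}(f-E_fB)$$

is a density with $|g-f|\le c/2$. Hence $\psi=2g/c$ takes values in $[1,b]$, where $b=2L/c+1\ge3$.

Next we construct a bounded proper unbiased estimate of $g$. For an integer $l\ge1$, let $\bar B_l$ be the mean of $l$ independent copies of $B$. The statistic $2(S_{ln}-(1-\eta)\bar B_l)/(c\eta)$ uses at most $2ln$ observations. Its root mean square error as an estimate of $\psi$ is at most

$$\frac{C}{\eta}\big((ln)^{-r}+n^{-r}l^{-1/2}\big)\le Cl^{-r}.$$

So Lemma 1 applies with $\psi_k=\psi$ and $m_k\le C_0n\lambda^{k/r}$, where $C_0$ does not depend on $\lambda$. As $r<1/2$, we can fix $\lambda\ge4$ with $4\lambda^{2-1/r}\le1/9$. Induction in (5) then gives

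$$n_k\le C_0n\lambda^{k/r}\Big(1+8\sum_{i\ge1}9^{-i}\Big)=2C_0n\lambda^{k/r}. \tag{10}$$

Draw $\kappa$ with $P(\kappa=k)=p_k=(\lambda-1)\lambda^{-k}$, $k\ge1$, and put $Z=D_\kappa/p_\kappa$ on $I$. Then $1/2\le Z\le2b$ and $E_fZ=\psi$. Accept $Z$ with probability $\int Z/(2b)\ge1/(4b)$, and repeat with fresh observations until acceptance. Let $G=Z/\int Z$ for the accepted $Z$. Then $G$ is a density, $G\le4b$, and

$$E_fG=\frac{E_fZ}{E_f\int Z}=g.$$

Let $N'$ be the total number of observations used for $G$. The mean number of trials is at most $4b$. The subadditivity of $y\mapsto\min\{1,y\}$, Wald's identity and (10) give, for $t>0$,

$$P_f(N'>tn)\le E_f\min\Big\{1,\frac{N'}{tn}\Big\}\le4b\sum_kp_k\min\Big\{1,\frac{2C_0\lambda^{k/r}}{t}\Big\}\le Ct^{-r}. \tag{11}$$

Finally, compute $B$ from the first $n$ observations, and toss an independent coin $\xi\in\{0,1\}$ with $P(\xi=1)=\delta$. Compute $G$ from further observations only if $\xi=1$, and return

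$$\hat f=\Big(1-\frac{\xi\eta}{\delta}\Big)B+\frac{\xi\eta}{\delta}\,G.$$

This is a density, with mean $(1-\eta)E_fB+\eta g=f$. Moreover,

$$|\hat f-f|\le|B-f|+(4b+L)\,\xi\eta/\delta,\qquad N=n+\xi N'.$$

The stated bounds follow from (9) and (11). ∎

**Proof of Proposition 6.** The map $f\mapsto E_fN^r$ is lower semicontinuous, being the supremum of the continuous maps $f\mapsto E_f\min\{N,k\}^r$. By Baire's theorem, it suffices to show that it is unbounded on every ball in $\mathcal O$. Suppose that it is bounded on a ball with center $f_0$. We use an Assouad-type prior, with perturbations at all scales at once.

Take a smooth $\phi\not\equiv0$, compactly supported in $(0,1)^d$, with $|\phi|\le1$ and $\int\phi=0$. For $l\ge1$, let $Q_{lj}$, $1\le j\le2^{ld}$, be the dyadic cubes of side $2^{-l}$ in $I$. Let $\phi_{lj}$ be $\phi$ translated and dilated to $Q_{lj}$, with its height unchanged. Put

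$$\alpha=\frac{1-r}{1-2r}>1,\qquad\eta_l=\eta\,l^{-\alpha}2^{-l\beta},\qquad f_\theta=f_0+\sum_{l\ge1}\eta_l\sum_j\theta_{lj}\phi_{lj},$$

where the $\theta_{lj}$ are independent symmetric signs. The $l$th term has $C^\beta$ norm at most $C\eta l^{-\alpha}$. So, for small $\eta>0$, all $f_\theta$ lie in the ball, and the total perturbation is at most $\frac14\min f_0$ for every choice of coefficients in $[-1,1]$.

Given $\theta$, run the estimate on observations from $f_\theta$, and then draw $Y$ from the density $\hat f$. From now on, $P$ and $E$ refer to the joint law, so that $EN^r<\infty$. By unbiasedness, $Y$ has density $f_\theta$ given $\theta$. If $J=J_l$ is the index of the cube $Q_{lj}$ containing $Y$, then

$$E\,\theta_{lJ}\phi_{lJ}(Y)=\sum_jE\,\theta_{lj}\int\phi_{lj}f_\theta=\eta_l\int\phi^2. \tag{12}$$

Let $g_l$ be $f_\theta$ with its $l$th term removed, and put

$$\Lambda_{lj}(n)=\sum_{i\le n}\log\frac{g_l(X_i)+\eta_l\phi_{lj}(X_i)}{g_l(X_i)-\eta_l\phi_{lj}(X_i)}.$$

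Condition on $U,N,X_1,\dots,X_N,Y$ and on the signs of all levels other than $l$. Neither the stopping rule nor the rule for drawing $Y$ involves $\theta$, and the likelihood factorizes over $j$. Therefore the conditional mean of $\theta_{lj}$ is $\tanh(\Lambda_{lj}(N)/2)$. By (12),

$$\eta_l\int\phi^2\le E\min\{1,|\Lambda_{lJ}(N)|\}. \tag{13}$$

Given $\theta$, the summands of $\Lambda_{lj}$ are independent and identically distributed. They vanish unless $X_i\in Q_{lj}$, and are bounded in absolute value by $C\eta_l$. Their second moment is thus at most $C\eta_l^22^{-ld}$. The same bound holds for the absolute value of their mean, because $\log\frac{1+t}{1-t}=2t+O(t^3)$ and $\int\phi_{lj}=0$. We now split the expectation in (13) at $N=l^{2/r}$.

*Small samples.* Let $\nu_l$ be the number of $X_1,\dots,X_N$ lying in $Q_{lJ}$. Then $|\Lambda_{lJ}(N)|\le C\eta_l\nu_l$. The probability that two of the first $\lfloor l^{2/r}\rfloor$ observations share a cube of level $l$ is at most $Cl^{4/r}2^{-ld}$. Hence

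$$E[\nu_l;N\le l^{2/r}]\le P(\nu_l\ge1)+Cl^{6/r}2^{-ld}.$$

Since $Y$ is drawn from a density, it almost surely differs from $X_1,\dots,X_N$. So $P(\nu_l\ge1)\to0$, and the event $\{N\le l^{2/r}\}$ contributes $o(\eta_l)$ to (13).

*Large samples.* Put

$$t_l=\frac{2^{ld}}{l\eta_l^2}=\eta^{-2}l^{2\alpha-1}2^{l(2\beta+d)}.$$

By Bernstein's inequality, for each $A\ge1$, each $j$ and each $n\le t_l$,

$$|\Lambda_{lj}(n)|\le Cn\eta_l^22^{-ld}+CA\eta_l\big(\sqrt{n2^{-ld}l}+l\big)\le C'\big(\sqrt{n/t_l}+\eta_ll\big)$$

with probability at least $1-2e^{-Al}$, where $C'$ depends on $A$. There are at most $2^{ld}t_l$ pairs $(j,n)$. We may therefore fix $A$ so that all these inequalities hold outside an event of probability $o(\eta_l)$. Outside this event, taking $C'\ge1$ to cover the case $N>t_l$, we have

$$\min\{1,|\Lambda_{lJ}(N)|\}\le C'\min\{1,\sqrt{N/t_l}\}+C'\eta_ll.$$

By Markov's inequality, $\eta_ll\,P(N>l^{2/r})\le\eta_ll^{-1}EN^r=o(\eta_l)$.

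Combining the two ranges with (13), we obtain

$$\eta_l\le C\,E\min\{1,\sqrt{N/t_l}\}\quad\text{for all large }l. \tag{14}$$

Since $t_{l+1}\ge2t_l$ and $0<r<1/2$,

$$\sum_lt_l^r\min\{1,\sqrt{N/t_l}\}\le\sum_{t_l\le N}t_l^r+\sqrt N\sum_{t_l>N}t_l^{r-1/2}\le CN^r.$$

Multiplying (14) by $t_l^r$ and summing, we conclude that $\sum_l\eta_lt_l^r<\infty$. But the choice of $\alpha$ gives $\eta_lt_l^r=\eta^{1-2r}/l$, a contradiction. ∎

**Proof of Corollary 1.** A mean of densities is a density, and a mean of unbiased estimates is unbiased. By the strong law of large numbers and Fubini's theorem, with probability one the means converge to $f$ almost everywhere. Scheffé's lemma then gives convergence in $L^1$. ∎
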